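# ON THE MISIDENTIFICATION OF ZERO VARIABLES IN COLUMN SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The technique of Facchinei, Fischer and Kanzow identifies the zero variables of a column sufficient linear complementarity problem, provided that the other variables stay away from zero. We ask for which problems path-following iterates have this property. The answer depends on the difference $d\ge 0$ of the ranks of two submatrices. If $d=0$, identification succeeds along every bounded path-following sequence whose gap tends to zero. If $d>0$, then for almost all limiting weights at least $d$ indices are misclassified. The ranks agree for every solvable right-hand side exactly when the matrix is sufficient. For bounded solution sets we determine the size of every variable up to constant factors, uniformly in a wide neighborhood of the central path at small gap. With integer data, a weighted path that eventually gives the correct answer then does so from a singly exponentially small gap on. However, a correct answer on the exact central path can persist down to a doubly exponentially small gap and then turn wrong, and predicting the final answer is PosSLP-hard.

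**Key Words:** Linear complementarity problem, column sufficient matrix, identification of zero variables, central path, maximal complementarity, PosSLP.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a point $z=(x,y)$ with
$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0 .$$
Our standing assumptions are that the solution set $\mathcal S$ is nonempty and that $M$ is *column sufficient* (CS): if $x_i(Mx)_i\le0$ for all $i$, then all these products vanish. If $M^T$ is CS as well, $M$ is called *sufficient* [4].

Let $\mathcal B$ be the set of indices $i$ such that $x_i>0$ at some solution. Define $\mathcal N$ in the same way with $y_i$, and let $\mathcal J$ contain the remaining indices. The set $\mathcal S$ is convex, the three index sets form a partition, and the relative interior $\operatorname{ri}\mathcal S$ consists of the solutions with $x_{\mathcal B}>0$ and $y_{\mathcal N}>0$; see [6, Proposition 1.1].

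Facchinei, Fischer and Kanzow [6] estimate this partition from a single point. Fix $\alpha\in(0,1)$ and let $\rho(z):=\|\min\{x,y\}\|_2$. At a point $z>0$ their estimates reduce to
$$\mathcal B(z):=\{i\mid x_i>\rho(z)^\alpha\},\qquad \mathcal N(z):=\{i\mid y_i>\rho(z)^\alpha\},$$
with all other indices placed in $\mathcal J(z)$. We call the estimates *exact* if they equal $\mathcal B,\mathcal N,\mathcal J$. By [6, Theorem 2.5], they are exact near $\mathcal S$ if the points considered are bounded, their infeasibility is at most of the order of the gap, and

**(C1)** $\quad x_{\mathcal B}\ge\delta,\quad y_{\mathcal N}\ge\delta\quad$ for a fixed $\delta>0$.

That theorem covers all CS matrices, but the results which supply (C1) do not. They are due to Güler and Ye [8] and Monteiro and Wright [12] in the monotone case. For $P_*$-matrices, which are the sufficient ones [16], we refer to Stoer and Wechs [14] and to Illés, Peng, Roos and Terlaky [10]. The latter authors also bound the gap at which the partition becomes visible. Their bound involves the handicap of $M$ (see [5] for recent work), which is infinite if $M$ is not sufficient.

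We therefore ask: *for which column sufficient problems does following the central path produce (C1), and what do the estimates report when it does not?* The following CS example shows that there is an issue:
$$y_1=x_1,\qquad y_2=x_1+x_3,\qquad y_3=1-x_2. \tag{1}$$
Its solutions are $x=(0,a,0)$ with $0\le a\le1$, so $2\in\mathcal B$. On the central path $x_iy_i=\mu$ we have $x_1=\sqrt\mu$, and hence $x_2<\sqrt\mu$. The degenerate index drives the path to an endpoint of $\mathcal S$, and index 2 is misclassified.

We show that this phenomenon is governed by the *defect*
$$d:=\operatorname{rank}M_{\mathcal B,\,\mathcal B\cup\mathcal J}-\operatorname{rank}M_{\mathcal B\cup\mathcal J,\,\mathcal B},$$
where an empty matrix has rank zero. Section 2 proves that (C1) always holds if $d=0$ and fails for almost all weights otherwise. Section 3 derives a characterization of sufficient matrices. In Section 4 we describe the size of the variables for every CS problem with bounded solution set, whatever its defect. Section 5 shows that failure can occur extremely late and is hard to predict. To our knowledge, the criterion and the results of Sections 4 and 5 are new.

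We use the following notation. Norms and distances refer to the maximum norm, except in $\rho$. The vector of ones is $e$, and $X:=\operatorname{diag}(x)$. We put
$$A:=(-M\;\;I),\qquad \mathcal L:=\ker A,\qquad r(z):=Az-q .$$
Thus a vector of $\mathcal L$ whose $n$ complementary products are nonpositive has all of them equal to zero.

If $k\in\{1,\dots,2n\}$ is a coordinate of $z$, then $\bar k$ is the complementary coordinate. Let $\mathcal P$ be the set of coordinates of $(x_{\mathcal B},y_{\mathcal N})$ and let $\bar{\mathcal P}:=\{\bar k\mid k\in\mathcal P\}$. The coordinates outside $\mathcal P$ form the set $\mathcal U$. They are those that vanish on $\mathcal S$, and $\bar{\mathcal P}\subseteq\mathcal U$.

For $z>0$, the *gap* and the *weights* are
$$\mu=\mu(z):=x^Ty/n,\qquad w=w(z):=Xy/\mu .$$
We also write $w_k$ for the weight of the pair $\{k,\bar k\}$. Given $\gamma\in(0,1]$ and $\eta\ge0$, we consider the wide infeasible neighborhood
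$$\mathcal V:=\{z>0\mid w(z)\ge\gamma e,\ \|r(z)\|\le\eta\mu(z)\}.$$
On $\mathcal V$ we have $\gamma\le w_i\le n$. A *central sequence* is a bounded sequence in $\mathcal V$, for some $\gamma$ and $\eta$, along which $\mu\to0$. Such a sequence meets all hypotheses of [6, Theorem 2.5] except possibly (C1).

## 2 A Rank Criterion

We begin with some polyhedral facts. A *sign cone* is a product of $2n$ sets, each equal to $\{0\}$, $[0,\infty)$ or $(-\infty,0]$.

**Lemma 2.1** *There are $\chi\ge1$ and $\delta_0\in(0,1]$ with the following properties. Let $Q$ be a sign cone, $p\in\{0,q\}$, $F:=\{z\in Q\mid Az=p\}$, and $\operatorname{err}(z):=\|Az-p\|+\operatorname{dist}(z|Q)$.*

*(i) If $\operatorname{err}(z)\le\delta_0$ for some $z$, then $F\neq\emptyset$.*

*(ii) If $F\ne\emptyset$, then $\operatorname{dist}(z|F)\le\chi\operatorname{err}(z)$ for all $z$.*

*(iii) If $F\neq\emptyset$, some $z^\circ\in F$ has $|z^\circ_k|\ge\delta_0$ for every coordinate $k$ that is not identically zero on $F$.*

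*If $M$ and $q$ are integral with encoding length $\ell$, one can take $\chi,1/\delta_0\le2^{\operatorname{poly}(\ell)}$.*

**Proof.** There are finitely many pairs $(Q,p)$. The infimum of $\operatorname{err}$ is the value of a linear program. It is attained, and hence positive if $F=\emptyset$. This gives (i). Part (ii) is Hoffman's bound [9]. For (iii), average at most $2n$ points of $F$, one for each coordinate in question. The bounds for integral data are the usual consequences of Cramer's rule [13, Chapter 10]. $\square$

**Lemma 2.2** *Let $K_1:=\chi(\eta+\sqrt n)$. Every $z\in\mathcal V$ with $K_1\sqrt\mu\le\delta_0$ satisfies*
$$\|z_{\mathcal U}\|\le\operatorname{dist}(z|\mathcal S)\le\chi(\eta\mu+\rho(z))\le K_1\sqrt\mu .$$

**Proof.** Note that $\mu\le1$ and $\rho(z)\le\sqrt{n\mu}$. In each complementary pair choose a coordinate where $z$ is smallest, and let $Q$ be the face of the nonnegative orthant on which these coordinates vanish. For $p=q$ we have $F\subseteq\mathcal S$ and $\operatorname{err}(z)\le\eta\mu+\rho(z)\le\delta_0$. Now use Lemma 2.1 (i) and (ii). $\square$

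The next lemma gives the defect a geometric meaning. Let
$$\mathcal L_0:=\{\zeta\in\mathcal L\mid\zeta_{\bar{\mathcal P}}=0\},\qquad \pi(x,y):=(x_{\mathcal J},y_{\mathcal J}),\qquad \mathcal D:=\{(v,-v)\mid v\in\mathbb R^{\mathcal J}\}.$$
Rank properties of this kind belong to the basic theory of sufficient matrices, cf. [15]. We include the proof.

**Lemma 2.3** *We have $\dim\pi(\mathcal L_0)=|\mathcal J|-d$ and $\pi(\mathcal L_0)\cap\mathcal D=\{0\}$. In particular, $0\le d\le|\mathcal J|$. If $M$ is sufficient, then $d=0$.*

**Proof.** The space $\mathcal L_0$ consists of the vectors $(\xi,M\xi)$ with $\xi_{\mathcal N}=0$ and $(M\xi)_{\mathcal B}=0$. Its dimension is $|\mathcal B|+|\mathcal J|-\operatorname{rank}M_{\mathcal B,\mathcal B\cup\mathcal J}$. The kernel of $\pi$ in $\mathcal L_0$ has dimension $|\mathcal B|-\operatorname{rank}M_{\mathcal B\cup\mathcal J,\mathcal B}$. Subtracting gives the first claim.

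If $\zeta\in\mathcal L_0$ and $\pi(\zeta)=(v,-v)$, the complementary products of $\zeta$ are $-v_j^2$ on $\mathcal J$ and zero elsewhere. Hence $v=0$. Since $\dim\mathcal D=|\mathcal J|$, it follows that $d\ge0$.

This proof of the rank inequality works for any partition of the indices and any CS matrix. If $M$ is sufficient, applying it to $M^T$ gives $d\le0$. $\square$

We can now state the criterion.

**Theorem 2.4**

*(a) If $d=0$, every central sequence satisfies (C1), and its estimates are eventually exact.*

*(b) If $d>0$, there is a closed semialgebraic cone $E\subset\mathbb R^{\mathcal J}$ of dimension less than $|\mathcal J|$ with the following property. Along every central sequence whose weights $w_{\mathcal J}$ stay bounded away from $E$, the set $\mathcal J(z)$ eventually contains at least $d$ indices of $\mathcal B\cup\mathcal N$. No accumulation point of such a sequence lies in $\operatorname{ri}\mathcal S$.*

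**Proof.** Fix $z^*\in\operatorname{ri}\mathcal S$. We omit the sequence index and use
$$z-z^*-(0,r(z))\in\mathcal L,\qquad z^*_{\mathcal U}=0,\qquad r(z)=O(\mu). \tag{2}$$

(a) Since $z_kz_{\bar k}\ge\gamma\mu$, it suffices to prove $z_{\bar{\mathcal P}}=O(\mu)$. If this fails, there is a subsequence with
$$\|z_{\bar{\mathcal P}}\|/\mu\to\infty,\qquad z\to\bar z\in\mathcal S,\qquad z_{\bar{\mathcal P}}/\|z_{\bar{\mathcal P}}\|\to s,$$
where $s\ge0$ and $s\neq0$. If $k\in\mathcal P$ and $\bar z_k>0$, then $z_{\bar k}=O(\mu)$, so $s_{\bar k}=0$.

Coordinate projections of $\mathcal L$ are closed. By (2), some $\zeta\in\mathcal L$ therefore has $\zeta_{\bar{\mathcal P}}=s$. As $d=0$, Lemma 2.3 shows that $\pi(\mathcal L_0)$ and $\mathcal D$ are complementary subspaces. After adding an element of $\mathcal L_0$, we may assume $\pi(\zeta)\in\mathcal D$.

For $\tau>0$ consider $\zeta-\tau(z^*-\bar z)\in\mathcal L$. Its products on $\mathcal J$ are those of $\zeta$, which are nonpositive. For $k\in\mathcal P$, the product on $\{k,\bar k\}$ is zero if $s_{\bar k}=0$. Otherwise it is $(\zeta_k-\tau z_k^*)s_{\bar k}$, which is negative for large $\tau$. Since $s\ne0$, this contradicts column sufficiency. Thus (C1) holds, and exactness follows from [6, Theorem 2.5].

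(b) For $R\subseteq\bar{\mathcal P}$ with $|R|<d$, let $\mathcal L_R$ consist of the vectors of $\mathcal L$ that vanish on $\bar{\mathcal P}\setminus R$. By Lemma 2.3,
$$\dim\pi(\mathcal L_R)\le|\mathcal J|-d+|R|<|\mathcal J| .$$
Let $E$ be the closure of the union of the images of the spaces $\pi(\mathcal L_R)$ under $(x_{\mathcal J},y_{\mathcal J})\mapsto(x_jy_j)_{j\in\mathcal J}$. Polynomial images and closures do not increase the dimension of a semialgebraic set [2], so $E$ is a cone of the required kind.

Take any subsequence of the given sequence. By Lemma 2.2 it has a further subsequence with $z_{\mathcal U}/\sqrt\mu\to\sigma$ and $w\to\bar w$, where $\bar w_{\mathcal J}\notin E$. By (2), $\sigma=\zeta_{\mathcal U}$ for some $\zeta\in\mathcal L$. The products of $\zeta$ on $\mathcal J$ form the vector $\bar w_{\mathcal J}$. Hence $\sigma_{\bar k}>0$ for at least $d$ coordinates $k\in\mathcal P$.

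For these $k$, both $z_{\bar k}$ and $z_k=\mu w_k/z_{\bar k}$ have exact order $\sqrt\mu$. So does $\rho(z)$, and both variables are eventually below $\rho(z)^\alpha$. Moreover $z_k\to0$. As the first subsequence was arbitrary, both assertions follow. $\square$

The weights with $w_{\mathcal J}\in E$ form a null set in the simplex $\{w>0\mid e^Tw=n\}$. Identification therefore succeeds for all limiting weights or for almost none. Problem (1) has $d=1$, and direct sums of copies of it show that the count in (b) is sharp.

## 3 Weighted Paths and Sufficient Matrices

We next show that every CS matrix which is not sufficient exhibits the behavior of (1), once upper bounds are added to make central sequences exist. Given $u>0$, let $\mathrm{LCP}_u$ be the problem with data
$$M_u:=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad q_u:=\begin{pmatrix}q\\u\end{pmatrix}$$
and variables $(x,v)$.

The matrix $M_u$ is CS. Indeed, if its products are nonpositive, then $x_i(Mx)_i\le-x_iv_i\le0$ for all $i$, so all these terms vanish. Likewise $M_u$ is sufficient if $M$ is. The solutions of $\mathrm{LCP}_u$ are described by $v=\max\{0,-Mx-q\}$ and
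$$x=\min\{u,\max\{0,x-Mx-q\}\}. \tag{3}$$
They form a bounded set, which is nonempty for every $q$ by Brouwer's theorem.

Part (ii) of the next lemma is a special case of known results on $P_0$-problems, see [7].

**Lemma 3.1**

*(i) If some $z^*\in\mathcal S$ has $x^*<u$, then $(x,Mx+q)\in\mathcal S$ for every solution $x$ of (3).*

*(ii) Let $\mathcal S$ be bounded, $w>0$ and $e^Tw=n$. For each small $\mu>0$ there is a unique $z(\mu,w)>0$ with $r=0$ and $Xy=\mu w$. These points remain bounded as $\mu\to0$.*

**Proof.** (i) Put $y=Mx+q$. By (3), $(x_i-x_i^*)y_i\le0$, while $(x_i-x_i^*)y_i^*\ge0$. Column sufficiency, applied to $x-x^*$, forces both expressions to vanish. Thus $x_i=u_i$ implies $y_i=0$. For the other indices, (3) is the usual complementarity condition.

(ii) Choose $u$ with $x^*<u$ for all solutions. Put $\phi(h)_i:=\frac12\big(h_i+\sqrt{h_i^2+4\mu w_i}\big)$. The map $x\mapsto\min\{u,\phi(x-Mx-q)\}$ has a fixed point in $[0,u]$. As $\mu\to0$, accumulation points of these fixed points solve (3), so they are smaller than $u$ by (i). For small $\mu$ we thus have $x=\phi(x-y)>0$, which gives $Xy=\mu w$.

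Two such points differ by a vector of $\mathcal L$ whose product is negative on every pair where they differ. Hence they coincide. $\square$

We call $\mu\mapsto z(\mu,w)$ a *weighted path*. The central path is the case $w=e$.

**Theorem 3.2** *For a CS matrix $M$ the following are equivalent.*

*(a) $M$ is sufficient.*

*(b) The defect is zero for every $q$ with $\mathcal S\ne\emptyset$.*

*(c) For every $q$ and every $u>0$, some central sequence of $\mathrm{LCP}_u$ has eventually exact estimates.*

**Proof.** Assume (a). Lemma 2.3 gives (b). It also shows that $\mathrm{LCP}_u$ has defect zero, so (c) follows from Lemma 3.1 (ii) and Theorem 2.4 (a).

Now suppose that $M$ is not sufficient, so that $n\ge2$. Cottle and Guu [3] proved that a matrix is (column) sufficient if and only if all $2\times2$ principal submatrices of all its principal pivotal transforms are. Some transform $\bar M$ therefore has a principal submatrix $N$, say on the indices $1,2$, which is CS while $G:=N^T$ is not.

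We determine $N$. Its principal minors are nonnegative, as for every CS matrix [4]. After renumbering, some $p$ satisfies $p_1(Gp)_1\le0$ and $p_2(Gp)_2<0$. Then $p_1,p_2\ne0$, and $(G+\operatorname{diag}(t_1,t_2))p=0$ for some $t_1\ge0$ and $t_2>0$. Thus
$$\det G+t_1g_{22}+t_2g_{11}+t_1t_2=0 .$$
All four terms are nonnegative, so $t_1=g_{11}=0$. It follows that $g_{12}=0$ and $g_{21}\neq0$. Hence
$$N=\begin{pmatrix}0&a\\0&b\end{pmatrix},\qquad a\ne0,$$
and $b>0$ because $N$ is CS.

Take $\bar q=(0,0,1,\dots,1)^T$ in the transformed problem. Small positive multiples of the first unit vector are solutions, so $1\in\mathcal B$ and $3,\dots,n\in\mathcal N$. Every solution then has $y_2=bx_2$, so $\mathcal J=\{2\}$. On $\mathcal L_0$ we have $0=y_1=ax_2$ and $y_2=bx_2$. Hence $\pi(\mathcal L_0)=\{0\}$.

Pivoting only exchanges the names of complementary variables. The corresponding right-hand side $q$ of the original problem therefore also has $|\mathcal J|=1$ and $\pi(\mathcal L_0)=\{0\}$. Thus $d=1$, and (b) fails.

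Finally, choose $u>x^*$ for some $z^*\in\operatorname{ri}\mathcal S$. By Lemma 3.1 (i), the solutions of $\mathrm{LCP}_u$ are the original solutions with $x\le u$, together with $v=0$. The new indices join $\mathcal N$, while $\mathcal B$, $\mathcal J$ and $\pi(\mathcal L_0)$ are unchanged. The cone constructed in Theorem 2.4 (b) is then $E=\{0\}$. Since $w\ge\gamma e$, that theorem applies to every central sequence, and (c) fails. $\square$

## 4 Size of the Variables and Complementarity Gap

For sufficient matrices, every variable has order $1$, $\sqrt\mu$ or $\mu$ near the central path, with constants involving the handicap [10]. The following comparison of two arbitrary points of $\mathcal V$ leads to a substitute for all CS matrices. Its proof separates large from small variables by a pigeonhole argument, in the spirit of the layers of Vavasis and Ye [17].

In bounds of the form $2^{\operatorname{poly}(\ell)}$, the parameters $\gamma$, $\eta$ and $\alpha$ are regarded as fixed.

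**Proposition 4.1** *There are $K\ge1$ and $\mu_0>0$ such that any $z,z'\in\mathcal V$ with gaps $\mu'\le\mu\le\mu_0$ and weights $w,w'$ satisfy*
$$\left\|\frac{z_{\mathcal U}}{\sqrt\mu}-\frac{z'_{\mathcal U}}{\sqrt{\mu'}}\right\|\le K\left(\sqrt\mu+\|w-w'\|\right). \tag{4}$$
*For integral data, $K,1/\mu_0\le2^{\operatorname{poly}(\ell)}$.*

**Proof.** Put $\theta_l:=\delta_0(4\chi)^{-l}$ and $\mu_0:=(\theta_{n+1}/K_1)^2$. Let
$$t:=\sqrt{\mu'/\mu},\qquad h:=z'/t,\qquad\Delta:=\mu+\sqrt\mu\,\|w-w'\| .$$
We must show $z_{\mathcal U}-h_{\mathcal U}=O(\Delta)$. All constants hidden below are polynomial in $n$, $\|A\|$, $\chi$, $\eta$, $1/\gamma$ and $1/\theta_{n+1}$, which gives the last assertion. Note that $\Delta=O(\sqrt\mu)$. By definition and by Lemma 2.2,
$$h_kh_{\bar k}=\mu w'_k,\qquad\|z_{\mathcal U}\|,\ \|h_{\mathcal U}\|,\ \eta\mu\ \le\ K_1\sqrt\mu\ \le\ \theta_{n+1}. \tag{5}$$

*Step 1: moving $z'$ away from a face of $\mathcal S$.* Since $|\mathcal P|\le n$, one of the intervals $(\theta_l,\theta_{l-1}]$, $1\le l\le n+1$, contains no $h_k$ with $k\in\mathcal P$. Write it as $(\theta,4\chi\theta]$ and let $Z:=\{k\mid h_k\le\theta\}$. By (5), $Z\supseteq\mathcal U$.

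Apply Lemma 2.1 with $p=q$ and $Q=\{\zeta\ge0\mid\zeta_Z=0\}$. We have
$$\operatorname{err}(z')\le\eta t^2\mu+t\theta\le2t\theta\le\delta_0 ,$$
so some $\bar z\in F$ satisfies $\|z'-\bar z\|\le2\chi t\theta$. For $k\notin Z$ we have $z'_k>4\chi t\theta$, and hence $\bar z_k>0$. Part (iii) of the lemma now gives $z^\circ\in F$ with $z^\circ_k\ge\delta_0$ for all $k\notin Z$. Define
$$\hat z:=z^\circ+(z'-\bar z)/t .$$
Since $2\chi\theta\le\delta_0/2$, this point satisfies
$$\hat z_Z=h_Z,\qquad\hat z_k\ge\delta_0/2\quad(k\notin Z),\qquad\|r(\hat z)\|=\|r(z')\|/t\le\eta\mu . \tag{6}$$

*Step 2: matching the products.* In each complementary pair select one coordinate $k\in\mathcal U$, and put
$$\tilde z_{\bar k}:=\hat z_{\bar k},\qquad\tilde z_k:=\mu w_k/\hat z_{\bar k}.$$
Then $\tilde z>0$ has the same complementary products as $z$.

If $\bar k\in Z$, then $\tilde z_k=h_kw_k/w'_k$, so $\tilde z_k-\hat z_k=O(\sqrt\mu\,\|w-w'\|)$. If $\bar k\notin Z$, then $\tilde z_k\le2n\mu/\delta_0$ and $\hat z_k=\mu w'_k/h_{\bar k}\le n\mu/\theta_{n+1}$. With (5) and (6), this yields
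$$\tilde z-\hat z=O(\Delta),\qquad\tilde z_{\mathcal U}=O(\sqrt\mu),\qquad A(z-\tilde z)=O(\Delta). \tag{7}$$

*Step 3: using column sufficiency.* Since $z$ and $\tilde z$ are positive and have equal products, the two entries of $z-\tilde z$ in any pair have opposite signs or are both zero. Apply Lemma 2.1 (ii) with $p=0$ and the smallest sign cone containing $z-\tilde z$. By (7), we obtain $\zeta\in\mathcal L$ with nonpositive products and $z-\tilde z-\zeta=O(\Delta)$. All products of $\zeta$ vanish, so
$$\min\{|z_k-\tilde z_k|,\ |z_{\bar k}-\tilde z_{\bar k}|\}=O(\Delta)\qquad\text{for all }k.$$
For $k\in\mathcal U$ we also have
$$|z_k-\tilde z_k|=\frac{z_k\tilde z_k}{\mu w_k}\,|z_{\bar k}-\tilde z_{\bar k}|,$$
and the fraction is $O(1)$ by (5) and (7). Thus $z_k-\tilde z_k=O(\Delta)$, whichever entry attains the minimum. Since $\tilde z_{\mathcal U}=h_{\mathcal U}+O(\Delta)$, the proof is complete. $\square$

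**Theorem 4.2** *Let $\mathcal S$ be bounded. Then the limit*
$$\sigma(w):=\lim_{\mu\to0}z_{\mathcal U}(\mu,w)/\sqrt\mu\ \ge\ 0$$
*exists and is Lipschitz continuous on $\{w\ge\gamma e\mid e^Tw=n\}$. There is a constant $K'$ such that every $z\in\mathcal V$ with gap $\mu\le\mu_0$ and weights $w$ satisfies*
$$\|z_{\mathcal U}-\sqrt\mu\,\sigma(w)\|\le K\mu, \tag{8}$$
$$\frac1{K'}\,\frac{\sqrt\mu}{\sqrt\mu+\sigma_{\bar k}(w)}\ \le\ z_k\ \le\ K'\,\frac{\sqrt\mu}{\sqrt\mu+\sigma_{\bar k}(w)}\qquad\forall k\in\mathcal P. \tag{9}$$
*For integral data, $K'\le2^{\operatorname{poly}(\ell)}$.*

**Proof.** The weighted paths exist by Lemma 3.1 and lie in $\mathcal V$. Existence and Lipschitz continuity of $\sigma$ follow from (4). Taking $z'=z(\mu',w)$ in (4) and letting $\mu'\to0$ gives (8).

By Lemma 2.2, $\|z\|\le C:=1+\max_{z^*\in\mathcal S}\|z^*\|$. Since $\mathcal S$ is a bounded face of the feasible polyhedron, $C\le2^{\operatorname{poly}(\ell)}$ for integral data. For $k\in\mathcal P$ we have $\mu\le Cz_{\bar k}/\gamma$. Together with (8), this gives
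$$\frac{z_{\bar k}}K\ \le\ \mu+\sqrt\mu\,\sigma_{\bar k}(w)\ \le\ (K+1)\mu+z_{\bar k}\ \le\ \Big(1+\frac{(K+1)C}\gamma\Big)z_{\bar k}.$$
Now (9) follows from $z_k=\mu w_k/z_{\bar k}$. $\square$

The variables with index in $\mathcal J$ have exact order $\sqrt\mu$, by Lemma 2.2 and $x_jy_j\ge\gamma\mu$. So the size of every variable is now known. Along a weighted path, a variable $z_k$ with $k\in\mathcal P$ has at most one breakpoint below $\mu_0$. It has order one while $\mu\ge\sigma_{\bar k}(w)^2$ and decays like $\sqrt\mu$ afterwards. Up to the factor $K'^2$, it never recovers.

**Corollary 4.3** *Let $\mathcal S$ be bounded and the data integral. There is $\mu_1\ge2^{-\operatorname{poly}(\ell)}$ such that the following hold for all $z\in\mathcal V$ with $\mu(z)\le\mu_1$.*

*(i) $\mathcal B(z)\subseteq\mathcal B$ and $\mathcal N(z)\subseteq\mathcal N$.*

*(ii) If the estimates are eventually exact on the path with weights $w(z)$, they are exact at $z$.*

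*(iii) If $d=0$, the estimates are exact at $z$.*

**Proof.** With $C$ as above we have $\mu\le C\rho(z)$, so Lemma 2.2 gives $\|z_{\mathcal U}\|\le\chi(1+\eta C)\rho(z)$. Since $\rho(z)\le\sqrt{n\mu}$, we can choose $\mu_1\le\mu_0$ of the stated size such that
$$\chi(1+\eta C)\rho(z)\le\rho(z)^\alpha<1/K' .$$
The first inequality proves (i).

If $\sigma_{\bar k}(w)>0$ for some $k\in\mathcal P$, then $z_k$, $z_{\bar k}$ and $\rho$ have exact order $\sqrt\mu$ along the path, and the index of this pair is eventually misclassified. The hypothesis of (ii) therefore forces $\sigma_{\bar{\mathcal P}}(w)=0$. By (9), $z_k\ge1/K'>\rho(z)^\alpha$ for all $k\in\mathcal P$, which proves (ii). Part (iii) follows from (ii) and Theorem 2.4 (a). $\square$

## 5 Late Failure and Hardness

Corollary 4.3 says that success on a weighted path comes early. One might hope that failure also shows itself early. We now see that it need not, because the degenerate variables can carry out arithmetic.

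Let $\xi=(\xi_0,\dots,\xi_p)$. For $1\le j\le p$, let $\lambda_j$ be a linear form in $\xi_0,\dots,\xi_{j-1}$ with coefficients in $\frac12\mathbb Z$. Define an integral unit lower triangular matrix $T$ by
$$(T\xi)_0=\xi_0,\qquad(T\xi)_j=\xi_j-2\lambda_j(\xi).$$
For an integral vector $c$, consider the problem of order $n=p+3$ with $x=(\xi,a,b)$ and
$$M=\begin{pmatrix}T&0&0\\c^T&0&1\\0&-1&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\0\\1\end{pmatrix}. \tag{10}$$

The equations $\xi_j(T\xi)_j=1$ have a unique positive solution $\hat\xi$, given recursively by
$$\hat\xi_0=1,\qquad\hat\xi_j=\lambda_j(\hat\xi)+\sqrt{1+\lambda_j(\hat\xi)^2}.$$
By the *value* of a linear form we mean its value at $\hat\xi$. Put $f:=c^T\hat\xi$.

**Lemma 5.1** *The matrix (10) is CS. The solutions are $x=(0,a,0)$ with $0\le a\le1$, so that $\mathcal B=\{n-1\}$ and $\mathcal N=\{n\}$. The central path exists for all $\mu>0$ and is given by*
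$$\xi=\sqrt\mu\,\hat\xi,\qquad b=\frac\mu{1-a},\qquad\frac1a-\frac1{1-a}=\frac f{\sqrt\mu},\qquad0<a<1. \tag{11}$$
*As $\mu\to0$, we have $a\to0$ if $f>0$, and $a\to1$ if $f<0$.*

**Proof.** If $\xi_j(T\xi)_j\le0$ for all $j$, then $\xi_0,\xi_1,\dots$ vanish in turn. The last two products $x_i(Mx)_i$ are then $ab$ and $-ab$, so $M$ is CS. In the same way a solution has $\xi=0$ and $ab=b(1-a)=0$, whence $b=0$.

On the central path $\xi=\sqrt\mu\,\hat\xi$, and the remaining equations are $a(\sqrt\mu f+b)=b(1-a)=\mu$. They are equivalent to (11). Finally, $1/a-1/(1-a)$ decreases from $+\infty$ to $-\infty$ on $(0,1)$. $\square$

Let $g(u):=\sqrt{1+u^2}-1$. If $\lambda_j$ has value $u$, the form $\xi_j-\lambda_j-\xi_0$ has value $g(u)$. From $u^2=2g(u)+g(u)^2$ we get
$$0\le u^2/2-g(u)\le u^4/8. \tag{12}$$
We iterate $g$ by choosing
$$v_0:=\xi_0,\qquad\lambda_j:=v_{j-1},\qquad v_j:=\xi_j-v_{j-1}-\xi_0. \tag{13}$$
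The coefficients of $v_j$ belong to $\{0,\pm1,-2\}$. By (12) and induction, the value of $v_j$ lies in $(0,2^{1-2^j}]$.

**Theorem 5.2** *Let $\alpha=1/2$. For every $n\ge6$ there is a CS problem of order $n$, with bounded solution set and integral data of absolute value at most 4, such that the estimates on the central path are exact for*
$$2^{\,2-2^{n-2}}\le\mu\le\frac1{81n},$$
*but are not exact for any sufficiently small $\mu>0$.*

**Proof.** Use (10) and (13) with $c^T\xi=v_p(\xi)$. Then $0<f^2\le2^{2-2^{n-2}}$ and $f>0$. On the path we have $\sqrt\mu\le\rho(z)\le\sqrt{n\mu}$, where the lower bound comes from the pair containing $\xi_0$.

In the stated range it follows that $3\sqrt\mu\le\rho(z)^{1/2}\le1/3$. Also $f/\sqrt\mu\le1$, so (11) gives $0<1-2a\le a(1-a)\le1/4$. Hence $a$ and $1-a$ are at least $3/8$ and exceed the threshold. Since $1\le\hat\xi_j\le1+\sqrt2$, all other variables are at most $3\sqrt\mu$. The estimates are therefore exact.

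For $\mu\le f^4$, however, (11) gives $a<\sqrt\mu/f\le\mu^{1/4}\le\rho(z)^{1/2}$. Thus $n-1\notin\mathcal B(z)$. $\square$

We turn to predicting the outcome. An instance of PosSLP [1] is a program with $s_0=1$ in which each of $s_1,\dots,s_m$ is the sum, difference or product of two earlier terms. The question is whether $s_m>0$. The problem captures sign tests in exact unit-cost arithmetic. The reduction below simulates multiplication by applying a curved function to very small numbers, a device also used by Miltzow and Schmiermann [11].

**Theorem 5.3** *PosSLP reduces in polynomial time to the following problem: given data of the form (10) whose central path converges to an endpoint of the segment $\mathcal S$, decide to which one. Deciding whether a given index eventually belongs to $\mathcal B(z)$ along the central path is PosSLP-hard as well.*

**Proof.** We may assume $m\ge2$. Put $H:=2^{2^m}\ge16$, so that $|s_i|\le H$ for all $i$. Start with the rows (13) for $j\le2m+1$. The value $\varepsilon$ of $v_{2m+1}$ satisfies
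$$0<\varepsilon\le2^{1-2^{2m+1}}\le H^{-m-4}.$$
For $k=0,\dots,m$ we construct forms $F_{0k},\dots,F_{kk}$ with values $\varepsilon^{2^k}(s_i+e_{ik})$, where
$$e_k:=\max_{i\le k}|e_{ik}|\le H^{2k+6}\varepsilon^2\le H^{-2}. \tag{14}$$
For $k=0$ take $F_{00}:=v_{2m+1}$.

Let $k\ge1$ and $i\le k$. We can write $s_i=\beta\beta'$, where each factor is a term $s_j$ or an expression $s_j\pm s_l$ with $j,l<k$. For sums, differences and previously computed terms, take $\beta'=s_0$. Let $G,G'$ be the corresponding combinations of the forms of stage $k-1$.

With $\omega:=\varepsilon^{2^{k-1}}$, the values of $G,G'$ are $\omega\tilde\beta,\omega\tilde\beta'$. Here $\tilde\beta,\tilde\beta'$ differ from $\beta,\beta'$ by at most $2e_{k-1}$. Consequently
$$|\tilde\beta|,\ |\tilde\beta'|\le3H,\qquad|\tilde\beta\tilde\beta'-s_i|\le10He_{k-1}.$$
Append two new rows, numbered $\nu$ and $\nu+1$, with $\lambda_\nu:=G+G'$ and $\lambda_{\nu+1}:=G-G'$. Set
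$$F_{ik}:=\tfrac12(\xi_\nu-\xi_{\nu+1})-G' .$$
The value of this form is
$$\tfrac12\big[g(\omega\tilde\beta+\omega\tilde\beta')-g(\omega\tilde\beta-\omega\tilde\beta')\big].$$
By (12), it differs from $\omega^2\tilde\beta\tilde\beta'$ by at most $(6H\omega)^4/8$. Since $\omega\le\varepsilon$, we obtain
$$e_k\le10He_{k-1}+162H^4\varepsilon^2,$$
and (14) follows by induction.

All coefficients stay in $\frac12\mathbb Z$, and their largest absolute value at most doubles in each stage. There are $O(m^2)$ rows, so the construction takes polynomial time. Finally let $c^T\xi:=4F_{mm}-2F_{0m}$. Then $c$ is integral and
$$f=2\varepsilon^{2^m}(2s_m-1+e'),\qquad|e'|\le3H^{-2}<1 .$$
Thus $f>0$ if $s_m>0$, and $f<0$ otherwise. Lemma 5.1 gives the first assertion.

If $f>0$, then $a<\sqrt\mu/f\le\rho(z)^\alpha$ for small $\mu$. If $f<0$, then $a\to1$. Hence $n-1$ eventually belongs to $\mathcal B(z)$ exactly when $s_m\le0$. Replacing $s_m$ by $1-s_m$ gives the second assertion. $\square$

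## 6 Summary and Conclusions

For a column sufficient problem, a comparison of two ranks decides whether path-following iterates satisfy (C1) for all weights or for almost none. The sufficient matrices are exactly those for which the ranks always agree. When the solution set is bounded and the gap is small, the estimates can err only by declaring too many indices degenerate, and (9) describes when this happens.

Theorems 5.2 and 5.3 concern the exact central path. In those examples the LCP itself is trivial, and the difficulty lies in predicting what the path will report. For nearby points, Theorem 4.2 applies with their own weights, so a small change of weights can bring the failure forward considerably.

The defect is defined through the partition, so our criterion is not a test that can be run before solving the problem. We do not know whether the partition of a general column sufficient problem can be computed in polynomial time from one exact solution.
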